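# Self-Play with a Correct Reward: Iterative Nash Policy Optimization Can Follow Any Dynamics under the Bradley–Terry Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Nash policy optimization (INPO) aligns a language model by self-play, and it provably approaches the Nash policy when it may choose among all policies. We ask what it does with a parametric class in the most favorable setting of alignment theory: policies are log-linear, preferences follow the Bradley–Terry model, the true reward is one of the features, and data are unlimited. Direct preference optimization solves this setting in one round. We show that INPO can do essentially anything. With three reward values and weak regularization, its iterates can track any prescribed Lipschitz dynamical system, however small the step size. In particular, INPO can turn an almost optimal reference policy into almost the worst policy, or alternate between these extremes forever. Changing the optimizer does not remove the difficulty: finding an approximate stationary point of the self-play objective is PPAD-hard with three responses per prompt, while it takes polynomial time with two.

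## 1 Introduction

Reinforcement learning from human feedback (RLHF) usually models comparisons by the Bradley–Terry (BT) model, in which every response has a scalar reward. Direct preference optimization (DPO) fits this model directly with a policy (Rafailov et al., 2023). Since real preferences can be cyclic, Munos et al. (2023) replace reward maximization by a two-player game. Zhang et al. (2024) solve the game with INPO, which repeatedly samples pairs from the current policy and minimizes a squared loss over a policy class.

However, the analysis of INPO takes this class to contain every policy with the support of the reference. Each prompt can then be treated separately, and the loss minimizer is an exact mirror descent step. A trained model instead shares its parameters across prompts. One might expect this to be harmless at least when there are no preference cycles and the model can represent the true reward. The case is relevant, since Zhang et al. also run INPO with a BT reward model as the oracle. This leads to our question: *is INPO safe when all the modeling assumptions of DPO hold exactly?*

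**Contributions.** We show that it is not, and we identify the cause.

- **Arbitrary dynamics.** For any bounded Lipschitz target and any small regularization parameter, we construct a finite instance on which INPO, started at the reference policy, follows the target dynamics (Theorem 4). One instance works for all small step sizes. The rewards lie in $\{-1,0,1\}$, and all prompts rank the responses in the same way.
- **Collapse and oscillation.** With two features, the expected reward can fall from nearly $1$ to nearly $-1$ and stay there. With three, it can swing between these values forever (Corollary 5).
- **Hardness.** Approximate stationary points of self-play are PPAD-hard to find with three responses per prompt, and easy to find with two (Theorem 7).

The failure requires both a third reward value and the KL regularizer. Without either one, the small-step limit of INPO is an ascent method (Proposition 3).

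## 2 Preliminaries

**Notations.** Prompts $x\sim d_0$ and responses $y$ range over finite sets. We write $\sigma$ for the sigmoid function. Win rates and KL divergences between policies are averaged over prompts.

### 2.1 The Linear BT Model

A *linear BT instance* consists of $d_0$, a reference policy $\pi_{\rm ref}$, and features $\phi(x,y)\in\mathbb R^{d+1}$ whose zeroth coordinate is the reward $r(x,y)$. The oracle and the policies are

$$\mathbb P(y\succ y'\mid x)=\sigma\big(r(x,y)-r(x,y')\big),\qquad \pi_\theta(y|x)\propto\pi_{\rm ref}(y|x)\,e^{\theta^\top\phi(x,y)}.$$

We split $\theta=(\beta,\mu)\in\mathbb R\times\mathbb R^d$, so that $\beta$ is the weight on the reward. Let $R(\theta)$ be the expected reward of $\pi_\theta$, and let

$$F(\theta)=\mathbb E_x\,\mathrm{Cov}_{y\sim\pi_\theta}\big(\phi(x,y)\big)$$

be the Fisher matrix. We assume $F\succ0$, as holds in all our constructions.

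For a regularization parameter $\tau>0$, the optimal RLHF policy is proportional to $\pi_{\rm ref}e^{r/\tau}$. It belongs to the class, with $\theta=(1/\tau,0)$. The population DPO loss on pairs from $\pi_{\rm ref}$ is a correctly specified logistic regression, and this parameter is its unique minimizer.

### 2.2 The Preference Game and INPO

The game has payoff

$$J(\pi,\pi')=\mathbb P(\pi\succ\pi')-\tau\,\mathrm{KL}(\pi\|\pi_{\rm ref})+\tau\,\mathrm{KL}(\pi'\|\pi_{\rm ref}).$$

INPO starts from $\pi_1=\pi_{\rm ref}$, that is, $\theta_1=0$. In iteration $t$, two independent responses from $\pi_t$ are labeled $(y_w,y_l)$ by the oracle. With the prompt suppressed, the next policy minimizes

$$\mathbb E\left[\left(\log\frac{\pi(y_w)}{\pi(y_l)}-\frac{\tau}{\eta_t}\log\frac{\pi_{\rm ref}(y_w)}{\pi_{\rm ref}(y_l)}-\Big(1-\frac{\tau}{\eta_t}\Big)\log\frac{\pi_t(y_w)}{\pi_t(y_l)}-\frac1{2\eta_t}\right)^2\right]\tag{1}$$

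over the class. The step size is $1/\eta_t$. We always use the exact expectation and the exact minimizer, so none of our results is caused by sampling or optimization error.

## 3 Main Results

### 3.1 Population Update

For independent $y,y'\sim\pi_\theta(\cdot|x)$, define

$$\alpha(\theta)=\mathbb E\Big[\big(\mathbb P(y\succ y'\mid x)-\tfrac12\big)\phi(x,y)\Big],\qquad D(\theta)=\alpha(\theta)-\tau F(\theta)\theta .$$

**Lemma 1 (Update Rule).** *The vector $D(\theta)$ is the gradient of $\theta'\mapsto J(\pi_{\theta'},\pi_\theta)$ at $\theta'=\theta$. The minimizer of (1) over $\mathbb R^{d+1}$ is*

$$\theta_{t+1}=\theta_t+\frac1{\eta_t}\Big(F(\theta_t)^{-1}\alpha(\theta_t)-\tau\theta_t\Big).\tag2$$

*If the parameter is restricted to a closed convex set $\Theta$, then $\theta\in\Theta$ is a fixed point exactly when $\langle D(\theta),\theta'-\theta\rangle\le0$ for all $\theta'\in\Theta$.*

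This is the familiar link between least squares and natural gradients (Kakade, 2001; Gao et al., 2024). See Appendix A.1 for the proof.

Our constructions exploit the curvature of the sigmoid. Set

$$a=\sigma(1)-\tfrac12\approx0.231,\qquad \kappa=2a-\big(\sigma(2)-\tfrac12\big)\approx0.0813 .$$

**Lemma 2 (Three Reward Values).** *Suppose the rewards lie in $\{-1,0,1\}$, and let $p_\pm$ be the probability under $\pi_\theta(\cdot|x)$ of reward $\pm1$. Then*

$$\alpha=a\nabla R+\kappa\,\mathbb E_x\big[p_+\nabla p_--p_-\nabla p_+\big].\tag3$$

The proof is in Appendix A.2. The first term in (3) is a gradient. The second is not: its integral around a loop measures the signed area enclosed by $(p_+,p_-)$. A policy can therefore move its reward distribution around a loop and collect a net advantage over its successive predecessors.

In two cases this effect does no harm.

**Proposition 3 (Two Safe Cases).** *Consider the small-step limit $\dot\theta=F^{-1}D$ of (2).*

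1. *If the reward takes at most two values on each prompt, then $D=\nabla_\theta J(\pi_\theta,\pi_{\rm ref})$, and $J(\pi_\theta,\pi_{\rm ref})$ is nondecreasing in time.*
2. *If $\tau=0$, then $R(\theta)$ is nondecreasing in time.*

The proof is in Appendix A.3.

### 3.2 Arbitrary Dynamics

With three reward values and $\tau>0$, the picture changes completely.

**Theorem 4 (Universality).** *Let $V:\mathbb R^d\to[-1,1]^d$ be Lipschitz. There are $C,\tau_0>0$, depending only on $d$ and the Lipschitz constant, for which the following holds.*

*For each $\tau\in(0,\tau_0]$, there exist a scale $\lambda>0$ and a finite linear BT instance with $d+1$ prompt-independent features and rewards in $\{-1,0,1\}$. On this instance, for every schedule with $\eta_t\ge1$ and $\sum_t1/\eta_t=\infty$, the rescaled INPO iterates $z_t=\lambda\mu_t$ satisfy:*

1. *There is $t_0$ with $\sum_{t<t_0}1/\eta_t\le C/\tau$ such that $\|z_t\|\le C\sqrt\tau$ for $t\le t_0$.*
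2. *For all $t\ge t_0$,*
$$z_{t+1}=z_t+\frac{\tau}{\eta_t}\big(V(z_t)-z_t+\varepsilon_t\big),\qquad\|\varepsilon_t\|\le C\sqrt\tau .$$
3. *The first coordinate $z_{t,1}$ controls the reward:*
$$z_{t,1}\le\tfrac18\ \Rightarrow\ R(\theta_t)\ge1-3\sqrt\tau,\qquad z_{t,1}\ge\tfrac38\ \Rightarrow\ R(\theta_t)\le-1+3\sqrt\tau .$$

After a warm-up, INPO is thus an Euler scheme for $\dot z=V(z)-z$, with an error in the vector field that is small at all times. Up to a change of speed, every Lipschitz vector field on $[-\frac12,\frac12]^d$ has this form.

The proof, in Appendix A.4, uses a $\sqrt\tau$ fraction of *staircase* prompts. On these, increasing $\mu_i$ moves the reward distribution around a loop again and again, much like the endlessly rising scale of Shepard (1964). By (3), this produces a steady force on $\mu_i$, whose sign we set through the orientation of the loop. INPO could end the effect by increasing $\beta$ until only the best reward remains. The regularizer stops $\beta$ at a value where all three rewards still occur.

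**Corollary 5 (Collapse and Oscillation).** *For every sufficiently small $\tau$, there are two linear BT instances with rewards in $\{-1,0,1\}$ and reference reward at least $1-3\sqrt\tau$ such that, for every schedule as in Theorem 4:*

1. *In the first, which has two features, $R(\theta_t)\le-1+3\sqrt\tau$ whenever $\sum_{s<t}1/\eta_s\ge C/\tau$, for an absolute constant $C$.*
2. *In the second, which has three features, each of $R(\theta_t)\ge1-3\sqrt\tau$ and $R(\theta_t)\le-1+3\sqrt\tau$ holds infinitely often.*

The proof is in Appendix A.5. In the first instance, the reference policy beats every late iterate with probability at least $\sigma(2)-6\sqrt\tau$. The duality gap is therefore at least $0.76-12\sqrt\tau$, even against opponents within the class. The uniform mixture of the iterates obeys the same bound in the limit.

Large constant steps do not give convergence either.

**Proposition 6 (Large Steps).** *Let $\eta_t=\eta\ge\tau$ with $2\eta\tau-\tau^2<\kappa^2/27$. There is a linear BT instance with one prompt and three responses on which INPO does not converge.*

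Appendix A.6 proves this by reduction to the rock–paper–scissors example of Chen et al. (2026). The condition includes the values $\eta=0.005$ and $\tau=\eta/3$ used by Zhang et al. For $\tau\le\kappa^2/54$ it includes all $\eta\in[\tau,1]$. Together with Corollary 5, this shows that for small $\tau$, **no constant $\eta\ge\tau$ makes INPO converge on all linear BT instances.**

### 3.3 Hardness of Finding a Fixed Point

A different optimizer might still reach the fixed points of INPO. Following Lemma 1, call $\theta\in\Theta$ *$\epsilon$-stationary* if

$$\langle D(\theta),\theta'-\theta\rangle\le\epsilon\quad\text{for all }\theta'\in\Theta .$$

This is the first-order condition for a symmetric Nash equilibrium within the class. It is also the condition targeted by self-play policy gradient and by online IPO (Calandriello et al., 2024). As computational input, an instance is given by rational prompt probabilities, features and reference logits.

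**Theorem 7 (Two versus Three Responses).** *Fix a sufficiently small rational $\tau>0$. There is $c>0$ for which the following holds. Consider linear BT instances with rewards in $\{-1,0,1\}$, $\|\phi\|_\infty\le50$ and $\Theta=[0,1/\tau]\times[-2,2]^d$. Finding a $(c/d)$-stationary point takes polynomial time if each prompt has at most two responses. It is PPAD-hard if each prompt has at most three.*

The proof is in Appendix A.7. The box $\Theta$ contains the optimal RLHF parameter, so DPO remains a correctly specified convex problem on the hard instances.

### 3.4 Discussion

Our results are consistent with the theorems of Zhang et al. Our class contains the optimal RLHF policy, but it need not contain their mirror descent iterates or the unrestricted Nash policy. What we show is that realizability of the reward cannot replace their assumption on the class.

For the unrestricted class, INPO is magnetic mirror descent. The theorem of Sokota et al. (2023), in our notation, gives linear convergence for every preference oracle once $\eta\ge\tau+1/(4\tau)$. Oscillations in that setting can therefore always be cured by a smaller step. Theorem 4 covers this entire range of $\eta$. It also covers, for large $T$, the choice $\eta=\Theta(\sqrt T)$ in the duality gap bound of Zhang et al. It does not cover their schedule $\eta_t=\tau(t+2)/2$, which starts below $1$. Theorem 7 does not depend on a schedule.

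Our instances are worst-case constructions, and their reference policies give some responses very small probability. We do not claim that the same behavior is typical of language model training.

## 4 Related Work

**Reward-Based RLHF.** Linear BT rewards are a standard setting for positive results (Zhu et al., 2023). Gopalan et al. (2025) show that DPO can reduce the reward when the policy class cannot represent it. In our instances the class does represent it, and the failure comes from self-play.

**RLHF under General Preferences.** Zhou et al. (2025) obtain linear convergence with extragradient updates. Tiapkin et al. (2025) analyze parametrized policies under conditions of gradient-dominance type. Theorem 7 shows that, unless PPAD is solvable in polynomial time, efficient convergence needs some condition beyond a realizable reward.

The closest work on instability is Chen et al. (2026). For unrestricted policies, they exhibit oscillation under cyclic preferences and aggressive updates, and concentration on the best response under strongly transitive preferences. Theorem 4 needs neither cyclic preferences nor aggressive updates, and it realizes arbitrary dynamics. Koriyama and Liang (2026) bound convergence rates by the non-additive part of a preference, and observe that this part is of cubic order for BT win rates. Our $\kappa$ is an instance of their triangle defect. That distributions over ordered outcomes can beat each other cyclically goes back to Steinhaus and Trybuła (1959).

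**Complexity of Learning in Games.** Andrade et al. (2021) show that replicator dynamics can approximate arbitrary dynamical systems when the payoff matrix may be chosen freely. We fix a transitive constant-sum payoff and encode the target in the reference policy. First-order equilibria are PPAD-hard in constrained min-max optimization (Daskalakis et al., 2021), as are symmetric ones in symmetric problems (Anagnostides et al., 2025). Theorem 7 places this hardness inside a correctly specified reward model. It uses the Pure-Circuit problem and the threshold encoding of Deligkas et al. (2022).

## 5 Conclusion and Future Work

With shared parameters, a method designed for general preferences need not succeed on BT preferences. Three reward values and a KL regularizer let INPO follow arbitrary dynamics, and they make its fixed points hard to compute. Two questions remain open. Does universality hold with a single prompt? Is there a loss that finds the regularized Nash policy for unrestricted classes and never falls below the reference reward on linear BT instances?

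## References

- Anagnostides, Panageas, Sandholm, Yan (2025). The complexity of symmetric equilibria in min-max optimization and team zero-sum games.
- Andrade, Frongillo, Piliouras (2021). Learning in matrix games can be arbitrarily complex. COLT.
- Calandriello et al. (2024). Human alignment of large language models through online preference optimisation. ICML.
- Chen, He, Jordan, Yao (2026). How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180.
- Daskalakis, Skoulakis, Zampetakis (2021). The complexity of constrained min-max optimization. STOC.
- Deligkas, Fearnley, Hollender, Melissourgos (2022). Pure-Circuit: Strong inapproximability for PPAD. FOCS.
- Gao et al. (2024). REBEL: Reinforcement learning via regressing relative rewards. NeurIPS.
- Gopalan, Chowdhury, Banerjee (2025). Why DPO is a misspecified estimator and how to fix it.
- Kakade (2001). A natural policy gradient. NeurIPS.
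- Koriyama, Liang (2026). A Markov chain approach to preference alignment. arXiv:2606.22652.
- Munos et al. (2023). Nash learning from human feedback. arXiv:2312.00886.
- Rafailov et al. (2023). Direct preference optimization: Your language model is secretly a reward model. NeurIPS.
- Shepard (1964). Circularity in judgments of relative pitch. J. Acoust. Soc. Am.
- Sokota et al. (2023). A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. ICLR.
- Steinhaus, Trybuła (1959). On a paradox in applied probabilities. Bull. Acad. Polon. Sci.
- Tiapkin et al. (2025). Proximal point Nash learning from human feedback. arXiv:2505.19731.
- Zhang et al. (2024). Iterative Nash policy optimization: Aligning LLMs with general preferences via no-regret learning. arXiv:2407.00617.
- Zhou, Fazel, Du (2025). Extragradient preference optimization (EGPO). arXiv:2503.08942.
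- Zhu, Jordan, Jiao (2023). Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. ICML.

## A Proofs for Section 3

We write $F_x,\alpha_x,R_x$ for the contributions of a single prompt. We use three standard identities for exponential families:

- $\nabla\mathbb E_{\pi_\theta}[\,\cdot\,]=\mathrm{Cov}(\,\cdot\,,\phi)$. In particular, $\nabla R$ is the zeroth column of $F$.
- $F_x$ is the Hessian of the log-partition function.
- $\nabla\mathrm{KL}(\pi_\theta\|\pi_{\rm ref})=F\theta$.

### A.1 Proof for Lemma 1

Let $A(y,y')=\mathbb P(y\succ y'\mid x)-\frac12$. It is antisymmetric, so it has mean zero under self-play. Hence $\alpha_x=\mathrm{Cov}_y(\mathbb E_{y'}A(y,y'),\phi)$, which gives the first claim.

Put $v=\theta-(1-\tau/\eta_t)\theta_t$. The log-ratios in (1) combine to $v^\top(\phi_w-\phi_l)$, where $\phi_w,\phi_l$ are the features of the winner and the loser. At $\theta_t$,

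$$\mathbb E[(\phi_w-\phi_l)(\phi_w-\phi_l)^\top]=2F,\qquad\mathbb E[\phi_w-\phi_l]=\mathbb E\big[2A(y,y')(\phi(x,y)-\phi(x,y'))\big]=4\alpha .$$

Up to a constant, the loss is therefore $2v^\top Fv-4v^\top\alpha/\eta_t$. Its minimizer is $v=F^{-1}\alpha/\eta_t$, which gives (2). The loss is strictly convex, with gradient $-4D(\theta_t)/\eta_t$ at $\theta=\theta_t$. This gives the last claim. ∎

### A.2 Proof for Lemma 2

For $k,l\in\{-1,0,1\}$,

$$\sigma(k-l)-\tfrac12=a(k-l)+\kappa\big(\mathbf 1[k=-1,\,l=1]-\mathbf 1[k=1,\,l=-1]\big).$$

Substituting this into the definition of $\alpha$ gives

$$\alpha_x=a\,\mathrm{Cov}(r,\phi)+\kappa\big(p_+\mathbb E[\phi\mathbf 1_{r=-1}]-p_-\mathbb E[\phi\mathbf 1_{r=1}]\big).$$

Now use $\mathbb E[\phi\mathbf 1_{r=\pm1}]=\nabla p_\pm+p_\pm\mathbb E\phi$. The terms in $\mathbb E\phi$ cancel. ∎

### A.3 Proof for Proposition 3

For part 1, let $H_x$ be the set of responses with the higher reward. Then $A(y,y')=c_x(\mathbf 1_{H_x}(y)-\mathbf 1_{H_x}(y'))$ for a constant $c_x$. The gradient of the win rate thus does not depend on the opponent, so $D=\nabla_\theta J(\pi_\theta,\pi_{\rm ref})$. The time derivative of this objective is $D^\top F^{-1}D\ge0$.

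For part 2,

$$\dot R=(\nabla R)^\top F^{-1}\alpha=\alpha_0=\tfrac12\mathbb E\big[A(y,y')(r(x,y)-r(x,y'))\big]\ge0,$$

since the two factors have the same sign. ∎

### A.4 Proof for Theorem 4

We first build an instance with continuous prompts and responses, and make it finite in Step 4. A response is a pair $y=(k,w)\in\{-1,0,1\}\times\mathbb R^d$, with reward $k$ and features $(k,w)$. For a number $u$ chosen below, write

$$\xi=\beta-u,\qquad\zeta=e^\xi .$$

Constants in $O(\cdot)$ depend only on $d$ and the Lipschitz constant of $V$, and $\tau$ is small in terms of these.

**Step 1: Staircases with a fixed orientation.** Fix $i\in\{1,\dots,d\}$ and $s\in\{\pm1\}$, and let the prompt be a uniform angle $\psi$. Take the reference density proportional to $e^{-uk}q_k(w)e^{-\|w\|^2/2}$, where

$$q_{-1}=1,\qquad q_0=1+\tfrac s2\cos(w_i+\psi),\qquad q_1=1+\tfrac12\sin(w_i+\psi).\tag4$$

Put $\chi=\mu_i+\psi$ and $\rho=\frac12e^{-1/2}$. Gaussian integration shows that the partition function of $\pi_\theta$ is, up to a factor independent of $\theta$, equal to $e^{\|\mu\|^2/2}Z_s$, where

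$$Z_s=e^{-\xi}+(1+s\rho\cos\chi)+e^{\xi}(1+\rho\sin\chi).$$

The three summands, divided by $Z_s$, are the probabilities of the three rewards. The angle $\chi$ is uniform for every $\mu$. The reflection that fixes $\sin\chi$ and negates $\cos\chi$ exchanges $Z_{+1}$ and $Z_{-1}$.

It follows that $\mathbb E_\psi\log Z_s$ depends on $\xi$ alone. Hence

$$F=\mathrm{diag}(\Lambda(\xi),I_d),\qquad \Lambda(\xi)=\mathbb E_\psi\mathrm{Var}(k).$$

Likewise $R$ does not depend on $\mu$. Lemma 2 then gives $\alpha=(\Lambda G,\ s f e_i)$, where $e_i$ is the $i$-th unit vector and

$$G(\xi)=a-\frac{2\kappa\,\mathbb E_\psi[p_+p_-]}{\Lambda(\xi)},\qquad f(\xi)=-\kappa\rho\,\mathbb E_\chi\frac{\cos\chi}{Z_{+1}^2}.$$

Pair each $\chi$ with its reflection. The member with positive cosine has the larger $Z_{+1}$, so $f>0$. Also $f\le\zeta^2$, because $Z_{+1}\ge1/\zeta$.

The functions $\Lambda=\zeta+O(\zeta^2)$ and $\mathbb E[p_+p_-]=\zeta^2+O(\zeta^3)$ are analytic in $\zeta$ near $0$. So is $G=a-2\kappa\zeta+O(\zeta^2)$. We can therefore fix an absolute constant $\xi_*\le-1$ such that, for all $\xi\le\xi_*+1$,

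$$\zeta/2\le\Lambda\le2\zeta,\qquad0<G<a,\qquad-\tfrac12\le G'(\xi)\le-\kappa\zeta .\tag5$$

Now set

$$u=\frac{G(\xi_*)}{\tau}-\xi_*,\qquad\lambda=\frac{\tau d}{f(\xi_*)},\qquad z=\lambda\mu .$$

Since $a<\frac14$, we have $0<u\le1/(4\tau)$.

**Step 2: Varying the orientation.** A staircase prompt is a triple $(i,\psi,v)$ of independent uniform variables, with $v\in[-1,1]$. Its reference density is as in (4), with $s$ replaced by

$$s(w)=\mathrm{sign}\big(V_i(\lambda w)-v\big).$$

Fix $\theta$ with $\xi\le\xi_*+1$, so that $\zeta\le1$. We compare this prompt with the one whose orientation is frozen at the constant $s(\mu)$.

Both $F_x$ and $\alpha_x$ are unchanged when the features are translated. They are therefore determined by the moments

$$m_k=\zeta^{k+1}\,\mathbb E_{\omega\sim N(0,I)}\big[q_k(\mu+\omega)\,(1,\omega,\omega\omega^\top)\big],\qquad k\in\{-1,0,1\}.$$

These moments are bounded. Both $F_x$ and $\alpha_x$ are rational in them, with denominators that are powers of the total mass, which is at least $1$. Hence both are $O(1)$-Lipschitz in the moments.

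Freezing changes only $m_0$. For each $\omega$, the probability over $v$ that $s(\mu+\omega)\ne s(\mu)$ is $O(\lambda\|\omega\|)$. So the expected norm of the change in $m_0$ is $O(\tau\zeta)$.

The frozen sign does not depend on $\psi$, and $\mathbb E_v s(\mu)=V_i(z)$. By Step 1, the averages over staircase prompts are

$$F^{\rm st}=\mathrm{diag}(\Lambda,I_d)+O(\tau\zeta),\qquad\alpha^{\rm st}=\big(\Lambda G,\ fV(z)/d\big)+O(\tau\zeta).\tag6$$

**Step 3: The remaining prompts.** Give the staircase prompts total probability $\sqrt\tau$. The other prompts are indexed by a uniform $v\in[3,4]$. Each has a good response $(1,0)$ and a bad response $(-1,Ke_1)$, where $K=16\lambda/\tau=O(1)$. The reference log-odds of the bad response are $-v/\tau$. Under $\pi_\theta$ they become

$$\ell=\frac{16z_1-v}{\tau}-2\beta ,$$

where, in this step, $z_1$ is the first coordinate of $z$. We work on the compact set

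$$\mathcal K=\big\{\theta:\ \beta\ge0,\ \ \xi\le\xi_*+1,\ \ \|z\|_\infty\le2,\ \text{ and }\ (z_1\le\tfrac18\text{ or }\xi\ge\xi_*-1)\big\}.$$

On $\mathcal K$ we have $\beta\le u\le1/(4\tau)$ and $\zeta\ge e^{-1/(4\tau)}$. Thus $\ell\le-1/\tau$ if $z_1\le\frac18$, and $\ell\ge1/\tau$ if $z_1\ge\frac38$. In these two cases, respectively,

$$R\ge1-2\sqrt\tau-2e^{-1/\tau},\qquad R\le-1+2\sqrt\tau+2e^{-1/\tau}.\tag7$$

For the two-response prompts, $F_x$ and $\alpha_x$ are $O(\sigma'(\ell))$. We claim that $\mathbb E_v\sigma'(\ell)=O(\tau\zeta)$ on $\mathcal K$.

- If $z_1\le\frac18$, then $\sigma'(\ell)\le e^{-1/\tau}\le\tau\zeta$.
- If $\xi\ge\xi_*-1$, then $\zeta$ is bounded below, and $\mathbb E_v\sigma'(\ell)\le\tau\int\sigma'=\tau$.

Combining this with (6), the whole instance satisfies, on $\mathcal K$,

$$\frac F{\sqrt\tau}=\mathrm{diag}(\Lambda,I_d)+O(\sqrt\tau\zeta),\qquad\frac\alpha{\sqrt\tau}=\big(\Lambda G,\ fV(z)/d\big)+O(\sqrt\tau\zeta).\tag8$$

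**Step 4: A finite instance.** Keep $\tau$ fixed. On staircase prompts, round each coordinate of $w$ toward zero onto a finite grid, and merge responses that become equal. The reference densities are bounded by a common multiple of the Gaussian density. By dominated convergence, as the grid becomes finer and wider, $F_x,\alpha_x,R_x$ converge uniformly in $x$ and $\theta\in\mathcal K$.

The response set, including the two responses of Step 3, is now finite. Each prompt is described by the point $\pi_{\rm ref}(\cdot|x)$ of a simplex, and $F_x,\alpha_x,R_x$ are uniformly continuous in this point and in $\theta\in\mathcal K$. Round the prompts to a finite net in the interior of the simplex.

Since $\zeta$ is bounded below on $\mathcal K$, sufficiently fine rounding preserves (8), and preserves (7) with total error $3\sqrt\tau$. The resulting instance does not depend on the schedule.

**Step 5: The iterates.** Let $g=(g_0,g_\mu)$ solve $Fg=\alpha$. In the system given by (8), divide the zeroth row by $\Lambda\ge\zeta/2$. The matrix becomes $I+O(\sqrt\tau)$, so $F$ is invertible and $g=O(1)$. Substituting back,

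$$g_0=G(\xi)+O(\sqrt\tau),\qquad g_\mu=f(\xi)V(z)/d+O(\sqrt\tau\zeta).$$

Write $\gamma_t=1/\eta_t\le1$ and $H(\xi)=G(\xi)-G(\xi_*)-\tau(\xi-\xi_*)$. While $\theta_t\in\mathcal K$, the update (2) reads

$$\xi_{t+1}=\xi_t+\gamma_t\big(H(\xi_t)+\delta_t\big),\qquad|\delta_t|\le C_1\sqrt\tau,\tag9$$

$$z_{t+1}=z_t+\tau\gamma_t\Big(\frac{f(\xi_t)}{f(\xi_*)}V(z_t)-z_t+O(\sqrt\tau\zeta_t)\Big),\tag{10}$$

for a constant $C_1\ge1$.

Let $c_0=\kappa e^{\xi_*-1}$. By (5), for $\xi\le\xi_*+1$, the number $H(\xi)$ has the sign of $\xi_*-\xi$, and

$$c_0\min(1,|\xi-\xi_*|)\le|H(\xi)|\le|\xi-\xi_*|.$$

Put $\Delta=2C_1\sqrt\tau/c_0\le1$. Then (9) has two consequences.

- If $\xi_t<\xi_*-\Delta$, then $\xi_{t+1}-\xi_t\ge\frac12c_0\gamma_t\min(1,\xi_*-\xi_t)$ and $\xi_{t+1}\le\xi_*+\Delta$.
- If $|\xi_t-\xi_*|\le\Delta$, then $|\xi_{t+1}-\xi_*|\le(1-c_0\gamma_t)\Delta+\frac12c_0\gamma_t\Delta\le\Delta$.

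Initially $z_t=0$ and $\xi_t=\xi_*-G(\xi_*)/\tau$. Let $t_0$ be the first time that $|\xi_t-\xi_*|\le\Delta$. Suppose that $t\le t_0$ and that all earlier iterates lie in $\mathcal K$. Then $\xi$ has increased at each step, and

$$\sum_{j<t}\gamma_j\zeta_j\le\frac2{c_0\Delta}\sum_{j<t}(\xi_{j+1}-\xi_j)e^{\xi_j}\le\frac2{c_0\Delta}\int_{-\infty}^0e^\xi\,d\xi=O(\tau^{-1/2}).$$

Since $f\le\zeta$, equation (10) gives $\|z_{j+1}\|\le\|z_j\|+O(\tau\gamma_j\zeta_j)$. Hence $\|z_t\|=O(\sqrt\tau)\le\frac18$ and $\theta_t\in\mathcal K$. By induction, this holds for all $t\le t_0$.

The steps starting at $\xi_t\le\xi_*-1$ have $\sum\gamma_t=O(1/\tau)$. The other steps before $t_0$ have $\sum\gamma_t=O(1/\Delta)$. Thus $t_0$ is finite and part 1 holds.

For $t\ge t_0$ we continue the induction. The bound $|\xi_t-\xi_*|\le\Delta$ persists, so $f(\xi_t)/f(\xi_*)=1+O(\sqrt\tau)$, and (10) is the recursion in part 2. That recursion makes $z_{t+1}$ a convex combination of $z_t$ and $V(z_t)+\varepsilon_t$. Hence $\|z_{t+1}\|_\infty\le2$ and $\theta_{t+1}\in\mathcal K$.

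All iterates lie in $\mathcal K$, so (7) and Step 4 give part 3. ∎

### A.5 Proof for Corollary 5

The bound on the reference reward is part 3 of Theorem 4 at $t=1$.

For part 1, take $d=1$ and $V\equiv\frac12$. For $t\ge t_0$,

$$\big|z_t-\tfrac12\big|\le\exp\Big(-\tau\sum_{t_0\le s<t}1/\eta_s\Big)+O(\sqrt\tau).$$

So $z_t\ge\frac38$ once this sum exceeds $3/\tau$, and part 3 of Theorem 4 applies.

For part 2, take $d=2$. Write $\nu=z-(\frac14,0)$, and let $\nu^\perp$ be its rotation by a right angle. On the annulus $\big|\|\nu\|-\frac14\big|\le\frac1{16}$, set

$$V(z)=z+\nu^\perp+\big(\tfrac14-\|\nu\|\big)\frac{\nu}{\|\nu\|}.$$

Here $\|V\|\le\frac{15}{16}$, so $V$ extends to a Lipschitz map into $[-1,1]^2$. In the annulus, part 2 of Theorem 4 gives

$$\|\nu_{t+1}\|-\tfrac14=\Big(1-\frac\tau{\eta_t}\Big)\big(\|\nu_t\|-\tfrac14\big)+\frac\tau{\eta_t}O(\sqrt\tau),$$

and the angle of $\nu_t$ advances by $(\tau/\eta_t)(1+O(\sqrt\tau))$.

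At time $t_0$ the radius is $\frac14+O(\sqrt\tau)$, so it remains so forever. The angle tends to infinity in increments of $O(\tau)$. Therefore $z_{t,1}$ comes within $O(\sqrt\tau)$ of each of $0$ and $\frac12$ infinitely often. Part 3 of Theorem 4 finishes the proof. ∎

### A.6 Proof for Proposition 6

Take responses $k\in\{-1,0,1\}$ with features $(k,k^2)$, so that the class contains all policies with full support. Let $S$ be the skew-symmetric matrix with $S_{0,-1}=S_{1,0}=S_{-1,1}=1$. With $a'=a-\kappa/3$,

$$\sigma(k-l)-\tfrac12=a'(k-l)+\tfrac\kappa3S_{kl}.$$

Choose $\pi_{\rm ref}(k)\propto e^{-a'k/\tau}$, which cancels the first term in the update. The centered log-probabilities $v_t\in\mathbf 1^\perp$ then satisfy

$$v_{t+1}=bv_t+\frac\kappa{3\eta}S\,p(v_t),\qquad b=1-\frac\tau\eta,\quad p=\mathrm{softmax},\quad v_1\neq0 .$$

For nonzero $v\in\mathbf 1^\perp$, we have $\langle v,p(v)-\frac13\mathbf 1\rangle>0$, while $\langle Sp(v),p(v)-\frac13\mathbf 1\rangle=0$ and $Sp(v)\ne0$. Hence $0$ is the only fixed point, and no other point maps to it. The sequence $v_t$ is bounded, so convergence of the policies would force $v_t\to0$.

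On $\mathbf 1^\perp$, the matrix $S$ is $\sqrt3$ times a rotation by a right angle. The Jacobian at $0$ is $bI+\kappa S/(9\eta)$. It multiplies all squared lengths by $b^2+\kappa^2/(27\eta^2)$, which exceeds $1$ by assumption. A nonzero orbit therefore cannot converge to $0$. ∎

### A.7 Proof for Theorem 7

With two responses per prompt, $D$ is a gradient by Proposition 3. Its potential, the Hessian of the potential and the diameter of $\Theta$ are polynomially bounded. Projected gradient ascent therefore finds a $(c/d)$-stationary point in polynomial time.

For hardness we use the following result.

**Lemma 8 (Pure-Circuit; Deligkas et al., 2022).** *Suppose each node of a circuit is the output of exactly one gate of the following types. It is PPAD-complete to assign values in $\{0,1,\bot\}$ to the nodes so that all gates are satisfied.*

- *NOR has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.*
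- *PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.*

By copying nodes through trees of PURIFY gates, we may assume that each node is an input of at most one gate. A solution of the enlarged circuit restricts to a solution of the original.

**Construction.** Let the nodes be $1,\dots,d$. We attach an affine function $L_j(\mu)$ to each node $j$.

- For the output of a NOR gate with inputs $i,i'$, let $L_j=\frac12-\mu_i-\mu_{i'}$.
- For the outputs $j,j'$ of a PURIFY gate with input $i$, let $L_j=\mu_i-0.3$ and $L_{j'}=\mu_i-0.7$.

Fix a rational $u$ with $|u-a/\tau|\le\tau$, and put $\xi=\beta-u$. Let $W$ be a large integer depending only on $\tau$. We create one anchor prompt, and one tie prompt and one gate prompt for each node:

| Prompt | Weight | Rewards | Logits under $\pi_\theta$ |
|---|---|---|---|
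| Anchor | $Wd$ | $0,\ 1$ | $0,\ \beta$ |
| Tie $j$ | $1$ | $0,\ 0$ | $0,\ \mu_j$ |
| Gate $j$ | $12\tau$ | $-1,\ 0,\ 1$ | $\mu_j-\xi,\ \ -50L_j(\mu),\ \ \xi$ |

Each logit is affine in $\theta$. Its linear part defines the features, and its constant part defines the reference logit. The coefficient of $\beta$ is always the reward, as required.

Let $N=d(W+1+12\tau)$ be the total weight, and set $c=\tau^2d/N$, which does not depend on $d$. With $\tilde D=ND$, a $(c/d)$-stationary point satisfies

$$\langle\tilde D(\theta),\theta'-\theta\rangle\le\tau^2\quad\text{for all }\theta'\in\Theta.\tag{11}$$

By Lemma 2, a prompt contributes to $\tilde D$ its weight times

$$(a-\tau\beta)\,\mathrm{Cov}(r,\phi)+\kappa(p_+\nabla p_--p_-\nabla p_+)-\tau F_x\binom0\mu.\tag{12}$$

The middle term vanishes on anchor and tie prompts. On gate prompt $j$, it equals

$$\kappa\,(1-p_{0,j})^2\,\sigma'(\mu_j-2\xi)\,(-2,e_j),$$

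where $p_{0,j}$ is the probability of reward $0$. Each gate prompt involves at most three coordinates of $\mu$, and each coordinate occurs in at most three gate prompts. The constants below are therefore absolute.

**The reward weight.** By (12),

$$\tilde D_0=Wd\,\sigma'(\beta)(a-\tau\beta)+O(d\tau).$$

In (11), move only $\beta$, to $a/\tau$. Since $|\beta-a/\tau|\le1/\tau$, this gives

$$W\tau\,\sigma'(1/\tau)\,(\beta-a/\tau)^2=O(1).$$

Choose $W$ so large that this forces $|\beta-a/\tau|\le\tau$. Then $|\xi|\le2\tau$ and $|a-\tau\beta|\le\tau^2$. The regularizer has thus almost canceled the first term of (12).

**The node weights.** Put $T_j=12\kappa(1-p_{0,j})^2$, and note that $0.97<12\kappa<0.98$. By (12),

$$\tilde D_j=\tau\sigma'(\mu_j)(T_j-\mu_j)+O(\tau^2).$$

In (11), move only $\mu_j$, to $T_j$. Since $\sigma'(\mu_j)\ge\sigma'(2)$, we get $(T_j-\mu_j)^2=O(\tau)$. For small $\tau$, therefore, $|\mu_j-T_j|\le0.05$. In particular, $\mu_j\ge-0.05$.

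If $L_j\ge0.2$, then $p_{0,j}\le e^{-9}$ and $T_j\ge0.96$. If $L_j\le-0.2$, then $1-p_{0,j}\le(e^3+e)e^{-10}$ and $T_j\le0.01$. Hence

$$L_j\ge0.2\ \Rightarrow\ \mu_j\ge0.9,\qquad L_j\le-0.2\ \Rightarrow\ \mu_j\le0.1.\tag{13}$$

**Decoding.** Give node $j$ the value $0$ if $\mu_j\le0.1$, the value $1$ if $\mu_j\ge0.9$, and $\bot$ otherwise.

At a NOR gate, two inputs equal to $0$ give $L_j\ge0.3$, and an input equal to $1$ gives $L_j\le-0.35$.

At a PURIFY gate, input $0$ gives $L_j,L_{j'}\le-0.2$, and input $1$ gives $L_j,L_{j'}\ge0.2$. For any input, either $\mu_i\ge0.5$ and $L_j\ge0.2$, or $\mu_i<0.5$ and $L_{j'}\le-0.2$.

By (13), every gate is satisfied. The instance has size polynomial in $d$, so Lemma 8 gives PPAD-hardness. ∎
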